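# Uniform Depth Degeneracy in Neural Networks: The Largest Angle in Fully Connected ReLU Networks on Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomly initialized ReLU network, the angle between two fixed inputs vanishes with depth. Jakub and Nica computed the mean and variance of its logarithm across one layer. We study the largest angle $\Theta_L$ over all pairs of inputs after $L$ layers of width $n$, with no restriction on the input dimension. For $L\le n$ we prove $\Theta_L=O(\ln^2L/L)$, which is optimal up to the logarithms. For every depth up to $\exp(n^{1/4})$, we show that $\ln\sin^2\Theta_L+2\ln\min(L,n)$ is an explicit random walk, up to an error of order $\ln\ln n$. This gives formulas for the mean and standard deviation whose errors do not accumulate with depth, and a central limit theorem. The main step is to show that the metric entropy of the network's image decreases with depth.

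## 1 Introduction

Deep networks can express complicated functions, yet on initialization a deep ReLU network barely distinguishes its inputs (Schoenholz et al., 2017; Hayou et al., 2019). Jakub and Nica (2024) quantified this depth degeneracy at finite width $n$. Their main theorem takes two inputs at a given angle and computes, up to $O(n^{-2})$, the mean and variance of $\ln\sin^2\theta$ one layer later.

That theorem concerns one layer and one pair, chosen before the weights. Degeneracy of the network itself is a statement about many layers and all pairs, including those chosen after seeing the weights. A direct union bound does not give this. If the input dimension is at least $n$, the first layer maps onto the whole positive orthant, whose nets have exponentially many points. The concentration available for one pair at its typical angle is only $e^{-cn/L}$. We show that the worst pair nevertheless behaves like a fixed pair, up to polylogarithmic factors.

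### 1.1 Main Results for the Largest Angle $\Theta_L$

Let $F_L:\mathbb R^d\to\mathbb R^n$ be a ReLU network with $L$ layers of width $n$, Gaussian weights and no biases (Table 1). For an input set $\mathcal X\subseteq\mathbb R^d$, define
$$\Theta_L:=\sup\{\angle(F_Lx,F_Lx'):x,x'\in\mathcal X,\ F_Lx\ne0,\ F_Lx'\ne0\},$$
with $\sup\varnothing=0$. A two-point set gives the angle process of Jakub and Nica. Our main interest is $\mathcal X=\mathbb R^d$.

Let $N$ be Binomial$(n,\frac12)$ conditioned on $N\ge2$. With chi-squared variables that are independent given $N$, put
$$\xi:=\ln(\chi^2_{N-1}/\chi^2_N).$$
In terms of the digamma function $\psi$, its mean and variance are
$$\mu_n=\mathbf E\big[\psi(\tfrac{N-1}2)-\psi(\tfrac N2)\big]=-\frac2n-\frac8{n^2}+O(n^{-3}),\tag{1}$$
$$\sigma_n^2=\mathbf E\big[\psi'(\tfrac{N-1}2)+\psi'(\tfrac N2)\big]+\mathbf{Var}\big[\psi(\tfrac{N-1}2)-\psi(\tfrac N2)\big]=\frac8n+\frac{32}{n^2}+O(n^{-3}).\tag{2}$$
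The following rule summarizes our results. Theorem 1 is its rigorous form.

**Approximation 1.** *With $\xi_1,\xi_2,\dots$ independent copies of $\xi$,*
$$\ln\sin^2\Theta_L\approx-2\ln\min(L,n)+\xi_1+\dots+\xi_L.$$

#### 1.1.1 Consequences and Relation to Earlier Work

Up to polylogarithmic factors, the whole input space is mapped into a cone of opening $1/L$ while $L\le n$. Afterwards the cone closes exponentially, at the exact rate $|\mu_n|/2$ per layer. The leading terms $-2/n$ and $8/n$ are the small-angle values found by Jakub and Nica. Exact values matter, since an error of order $n^{-2}$ per layer exceeds the standard deviation once $L\gg n^3$.

For one pair, Li and Nica (2024) obtain a diffusion limit when $L/n$ stays between positive constants. Matzberger and Prochno (2026) give sharp asymptotics when $L=o(n)$. For a single pair in those ranges, these results are finer than ours.

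The closest uniform result is that of Bartlett, Bubeck and Cherapanamjeri (2021). They show that sufficiently wide networks, with depth polynomial in $d$, are nearly constant with constant probability. Other uniform estimates appear in Giryes et al. (2016), Buchanan et al. (2021) and Matzberger and Prochno (2026). These need the width to be large compared with the dimension or complexity of the data. Our bounds do not involve $d$, and they allow depths far beyond the width.

We treat equal widths above an absolute constant, and we do not know whether the factor $\ln^2L$ can be removed.

#### 1.1.2 Precise results for the mean and variance

Throughout, $n$ exceeds an absolute constant and $d\ge2$ is arbitrary.

**Theorem 1 (Random walk formula for the largest angle).** *Suppose $\mathcal X$ contains inputs $x_\alpha,x_\beta$ at angle $\theta_0>0$. The network can be coupled with a random walk $S_t=\xi_1+\dots+\xi_t$, with independent steps distributed as $\xi$, so that the following holds. For $3\le L\le\exp(n^{1/4})$, $L_*:=\min(L,n)$ and $1\le s\le n^{1/4}$,*
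$$\mathbf P\Big(\big|\ln\sin^2\Theta_L+2\ln L_*-S_L\big|>C(s+\ln\ln L_*)\Big)\le Ce^{-s}.\tag{3}$$
*The constant $C$ depends only on $\theta_0$. The same walk serves all sets $\mathcal X$ containing $x_\alpha,x_\beta$.*

At finite width the angle is zero with positive probability, so its logarithm has no finite mean, as Matzberger and Prochno (2026) point out. A small event must therefore be removed before taking moments.

**Corollary 1 (Mean, variance and Gaussian limit).** *For each $L$ as in Theorem 1 there is an event $G$ of probability at least $1-C\exp(-n^{1/4})$ such that*
$$\mathbf E[\ln\sin^2\Theta_L\mid G]=L\mu_n-2\ln L_*+O(\ln\ln L_*),$$
$$\mathbf{Var}[\ln\sin^2\Theta_L\mid G]^{1/2}=\sigma_n\sqrt L+O(\ln\ln L_*).$$
*If $n\to\infty$ with $\theta_0$ fixed and $n(\ln\ln n)^2\ll L\le\exp(n^{1/4})$, then, without conditioning,*
$$\frac{\ln\sin^2\Theta_L+2\ln n-L\mu_n}{\sigma_n\sqrt L}\Rightarrow\mathcal N(0,1).$$

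Theorem 1 rests on the following estimate. Here $X_L$ is the set of directions of the nonzero vectors in $F_L(\mathbb R^d)$, and $w$ is Gaussian width.

**Theorem 2 (Collapse of the whole input space).** *There are absolute constants $c,C>0$ such that, for $2\le\ell\le\min(L,n)$, with probability at least $1-C\exp(-c(n/\ell)\ln^2\ell)$,*
$$\operatorname{diam}X_L\le C\,\frac{\ln^2\ell}{\ell},\qquad w(X_L)\le C\sqrt n\,\frac{\ln^3\ell}{\ell^{3/2}}.$$

### 1.2 Outline

Section 2 deduces Theorem 1 and Corollary 1 from Theorem 2. Section 3 proves Theorem 2, using from Section 2 only the notation and Lemmas 1 and 2. Appendix A proves these two lemmas and computes the moments of $\xi$.

## 2 The Largest Angle in a ReLU Network on Initialization

| Symbol | Definition |
|---|---|
| $\varphi(z)=z_+$ | Entrywise ReLU; also $z_-=\varphi(-z)$ |
| $W^t$ | Independent standard Gaussian matrices with $n$ rows; $W_i$ is a row |
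| $f_t,\ F_t$ | $f_t(x)=\sqrt{2/n}\,\varphi(W^tx)$ and $F_t=f_t\circ\dots\circ f_1$ |
| $\hat x$ | The unit vector in the direction of $x$ |
| $X'$ | Directions of the nonzero vectors in $f(X)$, for one new layer $f$ |
| $M_t$ | The linear map obtained from $F_t$ by fixing each neuron in its state at a reference input $y$; thus $M_ty=F_ty$ |
| $\eta$ | Diagonal matrix with independent Bernoulli$(\frac12)$ entries |
| $w(K)$ | $\mathbf E\sup_{u\in K}\langle g,u\rangle$, with $g$ standard Gaussian |
| $\mathbb B(y,\rho)$ | Closed Euclidean ball; $\mathbb B$ is the unit ball |

*Table 1: Notation. Positive scalings of the layers do not affect angles.*

In lemmas and propositions, $F_t$ denotes $t$ fresh layers acting on $\mathbb R^n$. We apply these results conditionally on earlier layers. Their constants $c,C$ are absolute and may change from line to line.

We often use $|\hat x-\hat y|\le2|x-y|/|x|$. We also use Bernstein's bound (Vershynin, 2018, Chapter 2): an average $Y$ of $n$ i.i.d. variables of subexponential norm at most $b$ satisfies
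$$\mathbf Ee^{q(Y-\mathbf EY)}\le e^{Cb^2q^2/n}\qquad(|q|b\le cn).\tag{4}$$
Gaussian width is subadditive and does not increase under orthogonal projection. If $0\in K$, then $\sup_K|u|\le\sqrt{2\pi}\,w(K)$, and multiplying each point by its own factor in $[0,2]$ at most doubles $w(K)$.

**Lemma 1 (Two inputs).** *There is a constant $C_0\ge1$ with the following property. Let $x\ne y$ be unit vectors of any dimension, and let $\delta_t=|\widehat{F_tx}-\widehat{F_ty}|$. Suppose $m\le n^2$ and $C_0(1+m/n)\le s\le\sqrt m$. With probability at least $1-e^{-cs^2n/m}$, the numbers $|F_tx|$, $|F_ty|$ and $\delta_t(\delta_0^{-1}+t)$ lie in $[e^{-s},e^s]$ for all $t\le m$.*

At one input, ReLU acts like an independent mask (Hanin and Nica, 2020). For a set of inputs there is an inequality, in the manner of the contraction principle of Ledoux and Talagrand (1991).

**Lemma 2 (Comparison with an independent mask).** *Let $K$ be bounded and let $g,W,\eta$ be independent. For nonnegative, nondecreasing, convex $\Phi$,*
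$$\mathbf E\Phi\Big(\sup_{x\in K}\langle g,\varphi(Wx)-\varphi(Wy)\rangle\Big)\le\mathbf E\Phi\Big(\sup_{x\in K}\langle\eta g,W(x-y)\rangle\Big).$$
*If $y=0$, convexity is not needed. The inequality also holds conditionally on any function of $W$ that is invariant under sign changes of rows.*

### 2.1 Exponential Decay of a Narrow Set

Let $X$ be a set of unit vectors within angle $\pi/3$ of $y\in X$. Its *chart* at $y$ is
$$K=\{x/\langle x,y\rangle-y:x\in X\}\subset y^\perp.$$
The length of a chart point is the tangent of the angle to $y$, and $w(K)\le2w(X)$. Let $p(X)$ be the probability that $\langle g,\cdot\rangle$ takes both signs on $X$.

**Proposition 1.** *There is $c_*>0$ such that, if $X$ has angular diameter at most $1/(4\sqrt n)$,*
$$c\,w(K)\le p(X)\le w(K),\qquad\mathbf E\sqrt{p(X')}\le e^{-c_*/n}\sqrt{p(X)}.$$

*Proof.* By symmetry, $\mathbf P(\sup_X\langle g,x\rangle>0)=(1+p(X))/2$ for every nonempty $X$. Let $Z=\sup_K\langle h,u\rangle\ge0$, with $h$ standard Gaussian in $y^\perp$. Then $p:=p(X)=\mathbf P(|\gamma|<Z)$, for an independent standard normal $\gamma$.

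We have $Z\le1$ when $|h|\le2\sqrt n$. Since $|h|$ and $\hat h$ are independent, $\mathbf E[Z;Z\le1]\ge w(K)/2$. The first claim follows.

Let $b=Wy$, and let $\omega$ be a coordinate of an independent uniform unit vector in $\mathbb R^n$. Put $q(r)=\mathbf P(r|\omega|<Z)$, so that $\mathbf Eq(|b|)=p$. Apply Lemma 2 to the set $y+K$, with centre $0$ and $\Phi=1_{(0,\infty)}$, conditionally on $|b|$. This gives
$$\tfrac12\mathbf E\big[1_{X'\ne\varnothing}+p(X')\,\big|\,|b|\big]\le\tfrac12(1-2^{-n})\big(1+q(|b|)\big).$$
Since $f(y)\ne0$ with conditional probability $1-2^{-n}$, we get $\mathbf E[p(X')\mid|b|]\le q(|b|)$.

The density $\phi$ of $|\omega|$ is at most $C\sqrt n$, and at least $c\sqrt n$ on $[0,2/\sqrt n]$. So for $\sqrt n/2\le r\le2\sqrt n$,
$$q(r)\le Cp,\qquad-q'(r)=r^{-2}\,\mathbf E[Z\phi(Z/r)]\ge cp/\sqrt n.$$
Thus $\sqrt q$ decreases at rate at least $c\sqrt{p/n}$ on this interval. Since $|b|-\sqrt n\Rightarrow\mathcal N(0,\frac12)$, the variance of $\sqrt{q(|b|)}$ is at least $cp/n$. Hence $(\mathbf E\sqrt{q(|b|)})^2\le(1-c/n)p$, and Jensen's inequality finishes the proof. ∎

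### 2.2 The Linear Part and the Random Walk

For a unit reference input $y$, let $P_t$ be the projection onto $(F_ty)^\perp$. Define $D_t=P_tM_t/|F_ty|$ on $y^\perp$, with $D_t=0$ if $F_ty=0$. Since $M_ty=F_ty$, these maps compose over consecutive groups of layers.

If $v\perp y$ is a unit vector, then $Wv$ is independent of $Wy$. Given that $N\ge2$ neurons are active at $y$, it follows that $|D_1v|^2$ has the law of $\chi^2_{N-1}/\chi^2_N$. This is the classical computation for Gaussian matrix products (Newman, 1986).

Take $y=\hat x_\alpha$, fix a unit $v_0\perp y$, and set
$$S_t:=\ln|D_tv_0|^2.$$
From the first layer with fewer than two neurons active at $x_\alpha$, use auxiliary independent copies of $\xi$ as the steps instead. Then $S_t$ is the required walk. Such a layer occurs by depth $L$ with probability at most $L(n+1)2^{-n}$, which is negligible in (3). Appendix A.3 gives
$$\mathbf Ee^{\pm S_t/4}\le e^{Ct/n}.\tag{5}$$

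**Lemma 3.** *For bounded $K\subset y^\perp$, a unit vector $v\perp y$, any $t$ and $\lambda\ge1$,*
$$\mathbf P\big(w(D_tK)>\lambda^2w(K)|D_tv|\big)\le C/\lambda.$$

*Proof.* Composing the first weight matrix with a uniform rotation $O$ of $y^\perp$ preserves its law and replaces $D=D_t$ by $DO$. Fix $D\ne0$ and put $\nu=\|D\|_{HS}/\sqrt n$. Then $\mathbf E_Ow(DOK)\le C\nu w(K)$. For $g$ standard Gaussian in $y^\perp$,
$$\mathbf Ee^{-|Dg|^2/2r^2}=\det(I+D^TD/r^2)^{-1/2}\le r/\|D\|_{HS}.$$
The length $|g|$ is independent of $\hat g$ and is at most $2\sqrt n$ with probability at least $\frac12$. Hence $\mathbf P_O(|DOv|\le\nu/\lambda)\le C/\lambda$. Combine this with Markov's inequality for $w(DOK)$. ∎

### 2.3 The Nonlinear Remainder

**Proposition 2.** *Let $y$ be a unit vector, $K\ni0$ a bounded set, and $m\kappa\le1$. Let $K^\circ$ consist of those $u\in K$ such that, for each $t<m$, every neuron of layer $t+1$ with $|\langle W_i,\widehat{F_ty}\rangle|>\kappa$ has the same state at $y+u$ as at $y$. Set $K^\circ=\{0\}$ if $F_my=0$. Write*
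$$e_t(u)=F_t(y+u)-M_t(y+u),\qquad z_t(u)=F_t(y+u)-F_ty.$$
*Then $\mathbf Ew(e_m(K^\circ))\le C\sqrt{m\kappa}\,w(K)$ and $\mathbf Ew(z_m(K^\circ))\le Cw(K)$.*

*Proof.* Define $K_t^\circ$ in the same way using $t$ layers. For a $2\times2$ covariance matrix $\Sigma$, let the pairs $(g_i,g_i')$ be i.i.d. $\mathcal N(0,\Sigma)$, and set
$$\Psi_t(\Sigma)=\mathbf E\sup_{u\in K_t^\circ}\big[\langle g,e_t\rangle+\langle g',z_t\rangle\big].$$
To bound $\Psi_{t+1}$, condition on $t$ layers and let $I=\{i:|\langle W_i,\widehat{F_ty}\rangle|\le\kappa\}$. Each index belongs to $I$ with probability $\pi_\kappa\le\sqrt{2/\pi}\,\kappa$. Let $a_i\in\{0,1\}$ be the state of neuron $i$ at $y$. Apart from the factor $\sqrt{2/n}$, this neuron contributes
$$a_i\big(g_i\langle W_i,e_t\rangle+g_i'\langle W_i,z_t\rangle\big)\quad(i\notin I),\qquad a_ig_i\langle W_i,e_t\rangle+\phi_i(\langle W_i,z_t\rangle)\quad(i\in I),$$
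where $\phi_i$ is $(|g_i|+|g_i'|)$-Lipschitz. Keep these expressions and enlarge the supremum to $K_t^\circ$. Each expression is odd in $(g_i,g_i')$, so it may be multiplied by an independent sign.

We use the vector contraction argument of Maurer (2016). Suppose three functions of $u$ have increments satisfying $|\Delta H|\le|\Delta H_1|+|\Delta H_2|$. For independent signs and any bounded function $A$,
$$\mathbf E\sup(A+\epsilon H)\le\mathbf E\sup(A+2\epsilon_1H_1+2\epsilon_2H_2).$$
Indeed, the left side is $\frac12\sup_{u,u'}[A(u)+A(u')+|\Delta H|]$, and $|\Delta H|\le2\mathbf E|\epsilon_1\Delta H_1+\epsilon_2\Delta H_2|$.

Apply this to each $i\in I$. Every contribution then has the form $c_i\langle W_i,e_t\rangle+c_i'\langle W_i,z_t\rangle$, where
$$(c_i,c_i')=a_i(g_i,g_i')\quad(i\notin I),\qquad(c_i,c_i')=2\big(\epsilon_{i1}|g_i|,\ \epsilon_{i2}(|g_i|+|g_i'|)\big)\quad(i\in I).$$
Multiply both $W_i$ and $(c_i,c_i')$ by a further independent sign. Given $I$, the rows are now independent of the coefficients.

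Each row is dominated in convex order by $(1-\pi_\kappa)^{-1}$ times a standard Gaussian vector $g$. For $i\in I$, this holds because the conditioned coordinate is symmetric and has stochastically smaller modulus. For $i\notin I$ and convex $\Phi$, Jensen's inequality gives
$$\mathbf E\Phi\Big(\frac g{1-\pi_\kappa}\Big)\ge(1-\pi_\kappa)\mathbf E\Phi\Big(\frac{W_i}{1-\pi_\kappa}\Big)+\pi_\kappa\Phi(0)\ge\mathbf E\Phi(W_i).$$
Therefore $\Psi_{t+1}(\Sigma)\le\mathbf E\Psi_t(\Sigma')$, where $\Sigma'=\frac2n(1-\pi_\kappa)^{-2}\sum_i(c_i,c_i')^{\otimes2}$. This matrix satisfies
$$\mathbf E\Sigma_{11}'\le(1+C\kappa)\Sigma_{11},\qquad\mathbf E\Sigma_{22}'\le(1+C\kappa)\Sigma_{22}+C\kappa\Sigma_{11}.$$
Finally, $\Psi_0(\Sigma)=\sqrt{\Sigma_{22}}\,w(K)$. Iterate from $\operatorname{diag}(1,0)$ and from $\operatorname{diag}(0,1)$, and apply Jensen's inequality. ∎

### 2.4 From One Layer to All Depths – Proof of Theorem 1

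Replace $s$ by $s+\ln\ln L_*$, so that $\max(1,\ln\ln L_*)\le s\le2n^{1/4}$. We show that the error in (3) is $O(s)$ outside an event of probability $Ce^{-s}$. Put $T=An\lceil s\rceil$, for a large absolute integer $A$.

**Depths up to $T$.** By (5), $|S_t|\le Cs$ with the required probability, for any given $t\le T$. Lemma 1 with $m=T$ bounds the angle of $x_\alpha,x_\beta$ below by $e^{-Cs}/\min(t,n)$, for $1\le t\le T$.

For the upper bound, Theorem 2 with $\ell=\lceil L_*e^{-2s}\rceil$ gives $\Theta_L\le Ce^{4s}/L_*$. If $\ell<2$, this bound is trivial. This settles $L\le T$. From now on $L>T$, so $s\ge\ln\ln n$ is large.

**Step 1: a preliminary decay rate.** Theorem 2 with $\ell=\lfloor n/s\rfloor$ gives $2w(X_n)\le e^{4s}/n$. With $\ell=\lfloor n^{2/3}\rfloor$ and a union bound, it also shows that every $X_t$, $n\le t\le L$, meets the hypothesis of Proposition 1.

Until that hypothesis first fails, $e^{c_*(t-n)/n}\sqrt{p(X_t)}$ is a supermartingale. By the maximal inequality, outside probability $Ce^{-s}$,
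$$p(X_t)\le n^{-1}e^{6s-2c_*(t-n)/n}\qquad(n\le t\le L).$$
Divide the layers after $T$ into blocks with endpoints $t_k=\min(T+kn,L)$, $0\le k\le k_*$, where $t_{k_*}=L$. Put
$$\varepsilon_k=e^{-30s-c_*k/2},\qquad\lambda_k=e^s(k+2)^2.$$
Then $\sum_k\lambda_k^{-1}\le e^{-s}$ and $\sum_k\lambda_{k+1}^{12}\varepsilon_k\le Ce^{-18s}$.

Let $K_t$ be the chart of $X_t$ at $\widehat{F_tx_\alpha}$. For $A$ large enough, $w(K_t)\le\varepsilon_k^3/n$ throughout the block $[t_k,t_{k+1}]$. Set $\kappa_k=\varepsilon_k^2/n$. By Gaussian concentration, a new row has $\sup_{K_t}|\langle W_i,u\rangle|>\kappa_k$ with probability at most $2\exp(-c\varepsilon_k^{-2})$.

Since $\varepsilon_k^{-1}\ge\ln^{30}n$, we may take a union bound over the at most $n^2$ neurons of each block and over all blocks. So in Proposition 2, applied to block $k$ with $\kappa=\kappa_k$, we may assume $K^\circ=K$.

**Step 2: expansion in blocks.** Fix a subset $E_0\ni0$ of $K_T$, determined by the first $T$ layers. Write $u_k$ for the chart point at time $t_k$ that descends from $u_0\in E_0$, and $w_k$ for the width of the set of all $u_k$.

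Let $D_{j,k}$ be the map of Section 2.2 from time $t_j$ to time $t_k$. Put $v=\widehat{D_Tv_0}$ and
$$\beta_k=|D_{0,k}v|=e^{(S_{t_k}-S_T)/2}.$$
Within block $k$, use the notation of Proposition 2, with $y=\widehat{F_{t_k}x_\alpha}$. Then
$$h_ku_{k+1}=D_{k,k+1}u_k+r_{k+1},\qquad h_k=1+\frac{\langle z_m(u_k),\widehat{F_my}\rangle}{|F_my|},\qquad r_{k+1}=\frac{P_me_m(u_k)}{|F_my|}.$$
Let $E_{k+1}$ be the set of all $r_{k+1}$. It contains $0$ and is known at time $t_{k+1}$.

By Lemma 1, (5) and Proposition 2, outside probability $C/\lambda_k$,
$$|F_my|\ge\lambda_k^{-1},\quad\beta_{k+1}\ge\lambda_k^{-2}\beta_k,\quad w(\{z_m(u_k)\})\le\lambda_kw_k,\quad w(\{e_m(u_k)\})\le\lambda_k\varepsilon_kw_k.$$
Assume this for every $k$. With $R_k=w_k/\beta_k$, it follows that
$$|h_k-1|\le\varepsilon_k,\qquad w(E_{k+1})/\beta_{k+1}\le\lambda_k^4\varepsilon_kR_k.\tag{6}$$
In particular $H_k:=\prod_{j<k}h_j\in[\frac12,2]$, and
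$$H_ku_k=D_{0,k}u_0+\sum_{j=1}^kH_{j-1}D_{j,k}r_j.\tag{7}$$

**Step 3: summing the remainders.** Apply Lemma 3 conditionally at each time $t_j$. Outside a total probability $Ce^{-s}$, for all $j\le k$,
$$\frac{w(D_{j,k}E_j)}{\beta_k}\le\frac{w(E_j)}{\beta_j}\times\begin{cases}\lambda_k^4,&k<k_*,\\ \lambda_j^4,&k=k_*.\end{cases}\tag{8}$$
For $k<k_*$, (6)–(8) give
$$R_k\le2\lambda_k^4\Big(R_0+2\sum_{j<k}\lambda_j^4\varepsilon_jR_j\Big).$$
By induction, $R_k\le4\lambda_k^4R_0$. Using (6)–(8) once more at $k=k_*$,
$$\sup_{u_0\in E_0}|H_{k_*}u_{k_*}-D_{0,k_*}u_0|\le C\beta_{k_*}R_0\sum_j\lambda_{j+1}^{12}\varepsilon_j\le e^{-10s}\beta_{k_*}w(E_0).\tag{9}$$

First take $E_0=K_T$. Since $w(K_T)\le e^{-90s}/n$, (8) and (9) show that every point of $K_L$ has length at most $\beta_{k_*}/n$.

Next take $E_0=\{0,u_\beta\}$, where $u_\beta$ is the chart point of $x_\beta$. We saw that $|u_\beta|\ge e^{-Cs}/n$. Lemma 3, with the set $\{0,v\}$ and the vector $\hat u_\beta$, gives $|D_{0,k_*}u_\beta|\ge e^{-2s}\beta_{k_*}|u_\beta|$ outside probability $Ce^{-s}$. By (9), the chart point of $x_\beta$ at time $L$ has length at least $e^{-Cs}\beta_{k_*}/n$.

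All these angles are small, so their sines and tangents are comparable. Hence
$$\ln\sin^2\Theta_L=-2\ln n+S_L-S_T+O(s).$$
Since $|S_T|\le Cs$, the theorem follows. ∎

*Proof of Corollary 1.* Let $G$ be the complement of the event in (3) at $s=n^{1/4}$. Integrating (3) shows that the error has conditional $L^2$ norm $O(\ln\ln L_*)$.

By Appendix A.3, $\|S_L-L\mu_n\|_4\le C\sigma_n\sqrt L$. By Cauchy–Schwarz, conditioning on $G$ changes the mean and standard deviation of $S_L$ by at most $C\sigma_n\sqrt{L\,\mathbf P(G^c)}\le C$. This proves the two formulas. The last claim follows from (3) and Lyapunov's central limit theorem. ∎

## 3 Covering the Image of the Network

### 3.1 Statement of the Estimates and Outline of the Method

We show that after about $\ell$ layers, the image can be covered by $\exp(C(n/\ell)\ln^2\ell)$ balls of polynomially small radius. Four estimates are needed. The first starts an induction on $\ell$.

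**Proposition 3 (Starting the induction).** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for large $n$ and every $X\subseteq S^{n-1}$, with probability at least $1-4e^{-\gamma^2n/2}$,*
$$w(X')\le\max\big(\varepsilon\sqrt n,\ w(X)-\gamma\sqrt n\big).$$

**Proposition 4 (Small balls stay small).** *Let $m\le n$ and $C\le s\le\sqrt m$. For any $y$ and $\rho$, with probability at least $1-me^{-cs^2n/m}$,*
$$F_t(\mathbb B(y,\rho))\subseteq\mathbb B(F_ty,\rho\sqrt m\,e^s)\qquad\text{for all }t\le m.$$

**Proposition 5 (Merging).** *Let $j,m$ be integers with $C\le j\le\min(m^{1/3},n/m)$. There is a set $\mathcal C$ of at most $e^{Cjn/m}$ unit vectors, determined by $2jm$ layers, with the following property. For each fixed unit $x$, with probability at least $1-e^{-cjn/m}$, the direction of $F_{2jm}x$ exists and lies within $2^{-j}$ of $\mathcal C$.*

**Proposition 6 (Refining).** *Let $a,r,s>0$, and let $y_t$ be unit vectors determined by the first $t$ layers. In a ball of radius $\rho$, consider the points $x$ with $\langle F_tx,y_t\rangle\ge a$ for all $0\le t<m$. The expected number of balls of radius $2re^{-s}$ needed to cover their image under $F_m$ is at most*
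$$\exp\Big(\frac{n\rho}r+\frac{nmr}a+\frac{2ns^2}m+\frac m{8n}\Big).$$

Propositions 5 and 6 adapt the squeezing and volume contraction arguments used for attractors of dissipative systems (see Temam, 1997).

The gain comes from repetition. Split a fixed number of layers into $Q$ windows and attempt to merge in each. The logarithm of the number of centres produced grows like $Q$, while the exponent in the probability of missing them all grows like $Q^2$. So a large cover can be replaced by a smaller, coarser one. Proposition 6 then restores the resolution.

### 3.2 Induction over Depth Scales – Proof of Theorem 2

Write $h=h(\ell)=(n/\ell)\ln^2\ell$. We choose a large absolute constant $B\ge14$, and then a large constant $\ell_1$. Call a set *$\ell$-thin* if it is covered by $\exp(40B^2h)$ balls of radius $\ell^{-B}$ centred at unit vectors.

**Claim.** *There is an absolute $\epsilon\in(0,\frac12)$ with the following property. Let $\ell_1\le\ell\le n$ and $\ell'=\lfloor\epsilon\ell\rfloor$, and suppose $X_t$ is $\ell$-thin. With conditional probability at least $1-e^{-ch}$, the set $X_{t+\ell}$ is $2\ell$-thin and $X_{t+\ell'}$ satisfies both bounds of Theorem 2.*

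**Step 1: points follow their centres.** Apply Proposition 4 and Lemma 1 to each centre, with $m=\ell'$ and $s=(B/4)\ln\ell$. The failure probability per centre is at most $(\ell+1)\exp(-cB^2h/\epsilon)$. Fix $\epsilon$, independently of $B$, so that $c/\epsilon\ge50$.

By a union bound, during these $\ell'$ layers no centre and no point of $X_t$ is sent to zero. Moreover, the direction of each point stays within $2\ell^{(1-B)/2}\le\ell^{-6}$ of the direction of its centre.

**Step 2: merging.** Put $Q=\lceil C_1B\rceil$, $j=\lceil9\ln\ell\rceil$ and $m=\lfloor\ell'/(4Qj)\rfloor$. Then $jn/m$ is comparable to $Qh$, with absolute constants. Take $Q$ consecutive windows of $2jm$ layers, ending at times $t_1<\dots<t_Q=t+\ell'$. They all lie after time $t+\ell'/2$.

Proposition 5 supplies sets $\mathcal C_i$ of size at most $e^{CQh}$. A given centre survives and misses all of them with probability at most $e^{-cQ^2h}$. This is at most $e^{-50B^2h}$ for a suitable absolute $C_1$. Take a union bound over the centres and note that $2^{-j}\le\ell^{-6}$. Then every point of $X_t$ has, at some time $t_i$, direction within $\ell^{-5}$ of $\mathcal C_i$.

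**Step 3: diameter and width.** Apply Lemma 1 with $s=2C_0$ to every pair of centres, over the last $m_1=\lfloor c_1\ell/(B^2\ln^2\ell)\rfloor$ layers before each $t_i$. For small $c_1$, each failure probability is at most $e^{-90B^2h}$. Together with Step 1, this gives
$$\operatorname{diam}X_{t_i}\le CB^2\ln^2\ell/\ell\le\ell^{-0.9}.$$
The same bound holds for the directions of the centres. The usual estimate for the maximum of finitely many Gaussians then gives
$$w(X_{t_i})\le CB^3\sqrt h\,\ln^2\ell/\ell+\sqrt n\,\ell^{-6}.$$
At $i=Q$, these are the bounds of Theorem 2.

**Step 4: lengths.** For each $i$, choose $y\in X_{t_i}$ using only the first $t_i$ layers, and let $F_k$ denote the next $k$ layers. Apply Proposition 4 and Lemma 1 with $m=\ell$ and $s=0.1\ln\ell$. For all $x\in X_{t_i}$ and $k\le\ell$, we get $|F_kx-F_ky|\le\ell^{-0.3}$ and $|F_ky|\ge\ell^{-0.1}$. Hence
$$\langle F_kx,\widehat{F_ky}\rangle\ge\ell^{-1}.\tag{10}$$
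The total failure probability is at most $e^{-ch}$, since $h\ge\ln^2\ell$.

**Step 5: refining.** Apply Proposition 6 from time $t_i$ to time $t+\ell$, to the ball around each point of $\mathcal C_i$. Use the reference directions in (10) and the parameters
$$\rho=\ell^{-5},\qquad r=\ell^{-3},\qquad a=\ell^{-1},\qquad s=2B\ln\ell.$$
The number of layers lies in $[\ell/2,\ell]$, so the exponent in Proposition 6 is at most $17B^2h$. By Markov's inequality, outside probability $e^{-h}$, the total number of balls is at most
$$Q\exp(CBh+17B^2h+h)\le\exp(20B^2h(\ell))\le\exp(40B^2h(2\ell)).$$
The first inequality fixes our choice of $B$.

By Step 2 and (10), each direction in $X_{t+\ell}$ is represented in one of these balls by a vector of length at least $\ell^{-1}$. Two such vectors in one ball have directions within $8\ell^{-2-2B}\le(2\ell)^{-B}$. This proves the claim.

**Conclusion.** Start at any layer $t\ge1$. Iterating Proposition 3 a constant number $\ell_0$ of times makes the width at most $\varepsilon\sqrt n$, outside probability $Ce^{-cn}$. By Sudakov's inequality (Vershynin, 2018, Section 7.4), a $\rho$-separated subset of $X$ has at most $\exp(Cw(X)^2/\rho^2)$ points. So the resulting set is $\ell_1$-thin if $\varepsilon$ is small enough.

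Apply the claim at scales $\ell_1,2\ell_1,\dots,2^k\ell_1$. The bounds at the last scale hold after a deterministic number of layers, at most $\ell_0+2^{k+1}\ell_1$. Since $h$ decreases geometrically along these scales, the total failure probability is at most $C\exp(-ch(2^k\ell_1))$.

Given $\ell$ as in the theorem, take the largest $k$ with $\ell_0+2^{k+1}\ell_1<\ell$. Choose the starting layer so that the bounds are obtained at layer $L$. If there is no such $k$, then $\ell$ is bounded and the theorem is trivial. ∎

### 3.3 The First Layers – Proof of Proposition 3

Gordon's min–max inequality (Gordon, 1985, 1988) gives, for $X\subseteq S^{n-1}$, $A\subseteq\mathbb R^n$ and a standard Gaussian vector $z$,
$$\mathbf E\inf_{x\in X}\operatorname{dist}(Wx,A)\ge\mathbf E\operatorname{dist}(z,A)-w(X).\tag{11}$$
This is the comparison of $\langle v,Wx\rangle+\gamma_0$ with $\langle v,z\rangle+\langle h,x\rangle$, for independent standard Gaussians $\gamma_0,z,h$. Both processes are shifted by $-\langle v,a\rangle$, maximized over unit $v$, and minimized over $(x,a)\in X\times A$.

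Fix $r\in[\varepsilon/2,1]$. For an independent Gaussian vector $g$, let
$$A_g=\{a:\varphi(a)\ne0,\ \langle g,\widehat{\varphi(a)}\rangle\ge r\sqrt n\}.$$
Take $a\in A_g$, and let $v=\widehat{\varphi(a)}$ have support $I$. Then
$$|z-a|^2\ge|z_+|^2+\sum_{i\in I}(z_i)_-^2-\langle v,z\rangle_+^2.$$
Choose $\vartheta\in[0,\pi/2]$ with $(\cos\vartheta,\sin\vartheta)$ proportional to $(\langle v,z\rangle_+,\langle v,g\rangle)$. Put $\zeta=z\cos\vartheta+g\sin\vartheta$. Then
$$\langle v,z\rangle_+^2+\langle v,g\rangle^2=\langle v,\zeta\rangle^2\le\sum_{i\in I}(\zeta_i)_+^2.$$
Consequently $\sin\vartheta\ge r\sqrt n/|\zeta_+|$. With an entrywise minimum, we also get
$$|z-a|^2\ge r^2n+|z_+|^2-|\zeta_+|^2+|\min(\zeta_+,z_-)|^2.$$

Let $2\kappa>0$ be the minimum of $\mathbf E\min((\zeta_1)_+,(z_1)_-)^2$ over fixed angles with $\sin\vartheta\ge\varepsilon/2$. The law of large numbers holds uniformly in $\vartheta$. So $\operatorname{dist}(z,A_g)^2\ge(r^2+\kappa)n$ with probability tending to one, uniformly in $r$. Hence, for $g$ in a set of probability at least $\frac34$,
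$$\mathbf E_z\operatorname{dist}(z,A_g)\ge(r+\kappa/4)\sqrt n.$$

Take $\gamma=\kappa/12$ and $r=\max(\varepsilon/2,\ w(X)/\sqrt n-2\gamma)$. For such $g$, the left side of (11) is at least $\gamma\sqrt n$. The infimum is 1-Lipschitz in $W$, so $\mathbf P_W(WX\cap A_g\ne\varnothing)\le e^{-\gamma^2n/2}$.

By Fubini's theorem and Markov's inequality, outside $W$-probability $4e^{-\gamma^2n/2}$, the variable $\sup_{X'}\langle g,x\rangle$ has a median at most $r\sqrt n$. Its variance is at most one, so $w(X')\le r\sqrt n+1$. ∎

### 3.4 Images of Small Balls – Proof of Proposition 4

For $1\le q\le cn$, let $\omega(K,y)=\mathbf E_g(\sup_K\langle g,x-y\rangle)_+^q$. Given $\eta g$, the vector $W^T\eta g$ is $|\eta g|$ times a standard Gaussian. Put $Y=\frac2n|\eta g|^2$. Lemma 2, the inequality $Y\le e^{Y-1}$, and (4) give
$$\mathbf E\,\omega(f(K),f(y))\le\mathbf E[Y^{q/2}]\,\omega(K,y)\le e^{Cq^2/n}\omega(K,y).$$
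Also $\omega(K,y)\ge(c\sqrt q\sup_K|x-y|)^q$ and $\omega(\mathbb B(y,\rho),y)\le(C\rho\sqrt n)^q$. So for $t\le m$,
$$\mathbf E\sup_{x\in\mathbb B(y,\rho)}|F_tx-F_ty|^q\le\big(C\rho\sqrt{n/q}\big)^qe^{Cq^2m/n}.$$
Take $q=c_1sn/m$ with $c_1$ small. Markov's inequality and a union bound over $t$ finish the proof. ∎

### 3.5 Tracking an Input with Few Points – Proof of Proposition 5

**Lemma 4 (Halving the distance).** *Let $j,m$ be as in Proposition 5. For each unit $y$ and $\rho>0$ there is a set $\mathcal C(y,\rho)$ of at most $e^{Cn/m}$ unit vectors, determined by $m$ layers, such that every unit $x\in\mathbb B(y,\rho)$ satisfies*
$$\mathbf P\big(\operatorname{dist}(\widehat{F_mx},\mathcal C(y,\rho))>2^{i-2}\rho\big)\le e^{-cin/m}\qquad(1\le i\le j).$$
*The distance is taken to be infinite if $F_mx=0$.*

*Proof.* Include $\widehat{F_my}$ in the set when it exists. Lemma 1 with $s=(i-2)\ln2$ handles all $i$ above an absolute constant. So it suffices to treat $i=1$.

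Put $\Lambda=e^{2C_0}$, and work on the event of Lemma 1 with $s=2C_0$. If $\rho\ge2\Lambda/m$, then $\delta_m\le\rho/2$ and we are done. Otherwise fix a small absolute $\epsilon>0$ and let $m'=\lfloor\epsilon^3m\rfloor$.

*The network is nearly linear for $m'$ layers.* Let $e_t=F_tx-M_tx$, with reference input $y$. Stop when a bound of Lemma 1 fails or $|e_t|>\rho$. The coordinates of $e_{t+1}$ are
$$\sqrt{2/n}\,\big(1_{\langle W_i,F_ty\rangle>0}\langle W_i,e_t\rangle+|\langle W_i,F_tx\rangle|1_{E_i}\big),$$
where $E_i$ is the event that neuron $i$ has different states at $x$ and $y$. Before stopping, $\mathbf P(E_i)\le C\rho$, and on $E_i$,
$$|\langle W_i,F_tx\rangle|\le\Lambda|\langle W_i,\widehat{F_tx}-\widehat{F_ty}\rangle|.$$
The event $E_i$ depends only on the direction of a two-dimensional projection of $W_i$. Hence $\mathbf E[\langle W_i,v\rangle^2;E_i]\le2|v|^2\mathbf P(E_i)$ for every $v$.

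It follows that $|e_{t+1}|^2$ has conditional mean at most $|e_t|^2+C\rho^3$, and that it satisfies (4) with $b=C\rho^2$. The total drift is at most $C\epsilon^3\rho^2\le\epsilon^2\rho^2/2$. Iterating (4) for the stopped process gives $|e_{m'}|\le\epsilon\rho$, outside a further probability $\exp(-c\epsilon^4n/m')$.

*The linear part is nearly low-dimensional.* Fix a subspace $U_0\ni y$ of dimension $k=\lceil n/(\epsilon m')\rceil$. Let $d_t=\operatorname{dist}(M_tx,M_tU_0)$, so that $d_0\le\rho$. The restriction of $W^{t+1}$ to $M_tU_0$ determines the active neurons, and it is independent of the restriction to the orthogonal complement. So $d_t^2$ is multiplied at each layer by an independent copy of $Y=\frac2n\chi^2_{(N_0-k)_+}$, with $N_0$ Binomial$(n,\frac12)$.

For $0<q\le cn$, the bound $Y^q\le e^{q(Y-1)}1_{N_0>k}$ and (4) give
$$\mathbf EY^q\le(1-4q/n)^{k/2}e^{Cq^2/n}.$$
With $q=n/m'$, we obtain
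$$\mathbf P(d_{m'}>\epsilon\rho)\le\exp\big(q(C-2/\epsilon+2\ln(1/\epsilon))\big)\le e^{-q}.$$

*Construction.* On these events, $\widehat{F_{m'}x}$ is within $2\epsilon\Lambda\rho$ of $U=M_{m'}U_0$. Its projection onto $U$ lies in $\mathbb B(\widehat{F_{m'}y},\Lambda\rho)$. Take an $\epsilon\rho$-net of this ball in $U$, and normalize its nonzero points. The net does not depend on $x$, and it has at most $(3\Lambda/\epsilon)^k\le e^{Cn/m}$ points. One of the normalized points is within $6\epsilon\Lambda\rho$ of $\widehat{F_{m'}x}$.

Pass these points through the remaining layers and add their directions to $\mathcal C(y,\rho)$. By Lemma 1, outside probability $e^{-cn/m}$, the distance grows to at most $6\epsilon\Lambda^2\rho\le\rho/2$. Constant factors in the probabilities are absorbed because $n/m$ is large. ∎

*Proof of Proposition 5.* Let $\mathcal C_0$ consist of one unit vector. Using the $k$th group of $m$ layers, let $\mathcal C_k$ be the union of the sets $\mathcal C(y,2^l)$ over $y\in\mathcal C_{k-1}$ and integers $|l|\le2j$. Since $j\le n/m$, we have $|\mathcal C_{2j}|\le e^{Cjn/m}$.

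Fix $x$ and put $\rho_0=2$. Define $\rho_k=2^{I_k-1}\rho_{k-1}$, where $I_k\ge0$ is the least integer for which $\operatorname{dist}(\widehat{F_{km}x},\mathcal C_k)\le\rho_k$. As long as $I_1+\dots+I_{k-1}<j$, Lemma 4 gives
$$\mathbf P(I_k\ge i\mid\text{past})\le e^{-cin/m}\qquad(i\le j).$$
There are at most $8^j$ ways to write $j$ as an ordered sum of $2j$ nonnegative integers. Truncating the sequence when its sum first reaches $j$, we get
$$\mathbf P(I_1+\dots+I_{2j}\ge j)\le8^je^{-cjn/m}\le e^{-cjn/(2m)}.$$
On the complementary event, $\rho_{2j}\le2^{-j}$. ∎

### 3.6 Volumes of Linear Regions – Proof of Proposition 6

We use the Gaussian representation of intrinsic volumes (Tsirelson, 1985) and a variant of the Wills functional (see Schneider, 2014). Let $K\subset\mathbb R^n$ be compact and convex, and let $\Gamma$ be a $k\times n$ standard Gaussian matrix. Set
$$U_k(K)=\mathbf E\operatorname{vol}_k(\Gamma K),\qquad u_k(K)=\frac{U_k(K)}{U_k(\mathbb B)},\qquad\mathcal V_r(K)=\sum_{k=0}^n\frac{(n/r)^k}{k!}u_k(K),$$
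with $U_0(K)=1_{K\ne\varnothing}$. The Steiner and Kubota formulas state that
$$\frac{\operatorname{vol}(K+r\mathbb B)}{\operatorname{vol}(r\mathbb B)}=\sum_k\binom nku_k(K)r^{-k}.$$
So $K$ can be covered by $\mathcal V_r(K)$ balls of radius $2r$. A ball of radius $\rho$ has $\mathcal V_r\le e^{n\rho/r}$. A ReLU layer cuts by hyperplanes and then acts linearly on each piece, so we bound these two operations separately.

**Cutting.** Suppose $\operatorname{dist}(0,K)\ge a$, and let $e$ be the direction of the point of $K$ nearest to $0$. Then $\langle e,x\rangle\ge a$ on $K$. Write a Gaussian vector as $g=\gamma e+g'$, with $g'\perp e$. The interval $\langle g',K\rangle$ contains $0$, so $g^\perp$ can meet $K$ only if $-\gamma\in a^{-1}\langle g',K\rangle$. Thus
$$\mathbf P(K\cap g^\perp\ne\varnothing)\le\frac{U_1(K)}{a\sqrt{2\pi}}.$$
Apply this to every fibre $K\cap\Gamma^{-1}\{z\}$ and integrate over $z$. The result is $\mathbf EU_k(K\cap g^\perp)\le U_{k+1}(K)/(a\sqrt{2\pi})$. For $k<n$,
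$$\frac{U_{k+1}(\mathbb B)}{U_k(\mathbb B)}=\mathbf E\chi_{n-k}\int_{-\pi/2}^{\pi/2}\cos^{k+1}t\,dt\le\sqrt{\frac{2\pi n}{k+1}},$$
while $U_n(K\cap g^\perp)=0$. Summing over $k$ gives
$$\mathbf E\mathcal V_r(K\cap g^\perp)\le(r/a)\mathcal V_r(K).\tag{12}$$

**Linear maps.** Let $G=\sqrt{2/n}\,\eta W$, where we allow some entries of $\eta$ to be set to zero. Given $\Gamma$ and $\eta$, the matrix $\Gamma G$ has the law of $(\frac2n\Gamma\eta\Gamma^T)^{1/2}\Gamma'$, with $\Gamma'$ standard Gaussian. By the Cauchy–Binet formula,
$$\mathbf E\det\big(\tfrac2n\Gamma\eta\Gamma^T\big)\le\prod_{i<k}(1-i/n).$$
Hence $\mathbf Eu_k(GK)\le e^{-k(k-1)/(4n)}u_k(K)$. Since $\delta k-k(k-1)/(4n)\le2n\delta^2+1/(8n)$,
$$\mathbf E\mathcal V_{re^{-\delta}}(GK)\le e^{2n\delta^2+1/(8n)}\mathcal V_r(K).\tag{13}$$

**One ReLU layer.** For $\sigma\in\{\pm1\}^n$, let $K_\sigma=\{x\in K:\sigma_i\langle W_i,x\rangle\ge0\text{ for all }i\}$. The layer is linear on each $K_\sigma$. Write $\mathcal V=\mathcal V_{re^{-\delta}}$. Changing the signs of the rows at random and relabelling $\sigma$ shows that
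$$\mathbf E\sum_\sigma\mathcal V(f(K_\sigma))=\mathbf E\sum_\sigma\mathcal V(GK_\sigma).$$
A convex set that meets both closed sides of a hyperplane meets the hyperplane. Apply this to the fibres of $\Gamma G$. If a hyperplane cuts $K$ into closed halves $K_\pm$ with intersection $K_0$, we get
$$\mathcal V(GK_+)+\mathcal V(GK_-)=\mathcal V(GK)+\mathcal V(GK_0).$$
Iterating over the rows,
$$\sum_\sigma\mathcal V(GK_\sigma)=\sum_{Z\subseteq[n]}\mathcal V(GK^Z),\qquad K^Z:=K\cap\bigcap_{i\in Z}W_i^\perp.$$
The rows in $Z$ vanish on $K^Z$, and the other rows are independent of $K^Z$. So (13), followed by $|Z|$ uses of (12), gives
$$\mathbf E\sum_\sigma\mathcal V_{re^{-\delta}}(f(K_\sigma))\le e^{2n\delta^2+1/(8n)}(1+r/a)^n\,\mathcal V_r(K).$$

Iterate this with $\delta=s/m$. Before layer $t+1$, intersect every piece with the half-space $\{\langle\cdot,y_t\rangle\ge a\}$. This preserves convexity, does not increase $\mathcal V$, and removes none of the points to be covered. The proposition follows. ∎

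## Appendix A.

### A.1 Two Inputs – Proof of Lemma 1

Consider one layer and unit vectors at distance $\delta$ and angle $\theta$. Define
$$Y_1=|f(x)|^2,\quad Y_2=|f(y)|^2,\quad Y_3=\frac{|f(x)-f(y)|^2}{\delta^2},\quad Y_4=\frac{Y_1-Y_2}\delta.$$
Each satisfies (4) with $b=C$, uniformly in $\delta$. Their means are $1,1,a,0$, where the formula of Cho and Saul (2009) gives
$$a=1-\frac{2(\sin\theta-\theta\cos\theta)}{\pi\delta^2}.$$
Here $a\ge\frac12$, because $(u_+-v_+)^2+(u_--v_-)^2\ge(u-v)^2/2$. Also $1-a$ is comparable to $\delta$. Thus $1/(\delta\sqrt a)=1/\delta+\kappa$, with $c\le\kappa\le C$.

The new distance $\delta'$ satisfies
$$\frac{\delta'^2}{\delta^2}=\frac{Y_3-Y_4^2/(\sqrt{Y_1}+\sqrt{Y_2})^2}{\sqrt{Y_1Y_2}}.$$
Let $\Delta=Y-\mathbf EY\in\mathbb R^4$. By (4), $\mathbf P(|\Delta|>u)\le8e^{-cnu^2}$ for $u\le1$. On $\{|\Delta|\le\frac1{10}\}$, each of the variables
$$\zeta=\ln\frac{\delta'}{\delta\sqrt a},\qquad\ln|f(x)|,\qquad\ln|f(y)|$$
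is a linear form in $\Delta$ with bounded coefficients, plus $O(|\Delta|^2)$. Set them to zero off this event. They then have mean $O(1/n)$ and subgaussian norm $O(n^{-1/2})$.

The exceptional event occurs in one of $m$ layers with probability at most $8me^{-cn}$. Stop if it does. By the maximal inequality for martingales with subgaussian increments, all partial sums of the three variables lie in $[-s/4,s/4]$, outside probability $Ce^{-cs^2n/m}$. This bounds the lengths.

With $\Sigma_t=\zeta_1+\dots+\zeta_t$, the recursion $\delta_{t+1}^{-1}=e^{-\zeta_{t+1}}(\delta_t^{-1}+\kappa_t)$ has the solution
$$\delta_t^{-1}=e^{-\Sigma_t}\Big(\delta_0^{-1}+\sum_{k<t}\kappa_ke^{\Sigma_k}\Big).$$
So $|\ln(\delta_t(\delta_0^{-1}+t))|\le s/2+C\le s$. Since $C_0^2\le s^2n/m\le n$, the probabilities combine as claimed when $C_0$ is large. ∎

### A.2 The Comparison Inequality – Proof of Lemma 2

Multiply $g_i$ and $W_i$ by independent signs $\epsilon_i$ and $\sigma_i$, and condition on $g$ and $W$. We replace one neuron at a time. Absorbing $|g_i|$, it suffices to compare
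$$\sup_x\big[A(x)+\epsilon(\varphi(\sigma z(x))-\varphi(\sigma b))\big]\quad\text{with}\quad\sup_x\big[A(x)+\epsilon\eta_i(z(x)-b)\big]$$
for bounded functions $A$ and $z$. By symmetry, assume $b\ge0$.

Put $P=\sup(A+z-b)$, $Q=\sup(A-z+b)$ and $S=\sup A$. The second supremum takes the values $P,Q,S,S$ with equal probability. The four values of the first are at most
$$\max(P,S-b),\quad\min(P+b,S),\quad\max(S,Q-b),\quad\min(S+b,Q).$$
It remains to apply, with $(u,v)=(P,S)$ and $(S,Q)$, the inequality
$$\Phi(\max(u,v-b))+\Phi(\min(u+b,v))\le\Phi(u)+\Phi(v).$$
This is an equality if $b=0$ or $u\ge v-b$. Otherwise both arguments on the left lie in $[u,v]$ and sum to $u+v$, so it follows from convexity. Only sign changes were used, which gives the conditional version. ∎

### A.3 Moments of the Step $\xi$ – Equations (1), (2) and (5)

For $|q|<\frac12$,
$$\mathbf E[e^{q\xi}\mid N]=\frac{\Gamma(\frac{N-1}2+q)\,\Gamma(\frac N2-q)}{\Gamma(\frac{N-1}2)\,\Gamma(\frac N2)}.$$
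At $q=\pm\frac14$ this is $1+O(1/N)$, which gives (5). Differentiating its logarithm gives the exact formulas in (1) and (2), and also $\mathbf E[\xi^4\mid N]=O(N^{-2})$.

The conditional mean is $-\frac1N-\frac3{2N^2}+O(N^{-3})$, and the conditional variance is $\frac4N+\frac6{N^2}+O(N^{-3})$. Expanding around $N=n/2$ gives
$$\mathbf EN^{-1}=\frac2n+\frac2{n^2}+O(n^{-3}),\qquad\mathbf EN^{-2}=\frac4{n^2}+O(n^{-3}),\qquad\mathbf{Var}\,N^{-1}=O(n^{-3}).$$
The expansions in (1) and (2) follow, as does $\mathbf E(S_L-L\mu_n)^4\le CL^2\sigma_n^4$.

## References

- P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.
- S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- R. Giryes, G. Sapiro and A. Bronstein. Deep neural networks with random Gaussian weights: a universal classification strategy? *IEEE Trans. Signal Process.* 64, 2016.
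- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376, 2020.
- S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.
- C. Jakub and M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. *JMLR* 25, 2024. arXiv:2302.09712.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- M. B. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.
- S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
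- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.
- R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed. Springer, 1997.
- B. Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. *Theory Probab. Appl.* 30, 1985.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
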